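\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\htwo}{\mathcal{H}^{2}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Cms}{\mathsf{C}_{ms}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\Box$\par\medskip}

\title{\texorpdfstring{$\mathcal{H}^2$}{H2}-matrices for
       Dirichlet-to-Neumann operators on polyhedra}
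\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a kernel function is translation-invariant, the farfield of the
corresponding boundary element matrix can be stored with a polylogarithmic
number of coefficients, even on unstructured meshes. The operator that is
ultimately needed, the map from Dirichlet to Neumann values, has a kernel
that is neither explicitly known nor translation-invariant.

We prove that this operator can be compressed in the same way for the
Laplace equation on polyhedra. If the boundary consists of $m$ triangles in
the unit cube, a piecewise polynomial kernel with
$\mathcal{O}(\log^{12}(1/\varepsilon))$ coefficients reproduces the
Dirichlet-to-Neumann form up to $\varepsilon$ for all data of Lipschitz norm
at most one. The constant is polynomial in $m$ and does not depend on angles,
aspect ratios or gaps. For continuous basis functions on any quasi-uniform
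unstructured mesh of width at least $\varepsilon$, the same coefficients
provide all coupling matrices of an $\mathcal{H}^2$-matrix. Its nearfield and
leaf matrices depend on the mesh and have almost linear size.

The coefficients can be computed by a number of exact arithmetic operations
that is polynomial in $m$, $\log(1/\varepsilon)$ and $\log(1/\rho)$, where
$\rho$ is the smallest inradius of the triangles. As a by-product, the
capacity of any polyhedron with rational vertices can be computed in time
polynomial in the input length and the number of digits. The exponents are
large, and the results are of an asymptotic nature.
\end{abstract}

\section{Introduction}
\label{se:introduction}

Boundary element methods solve the Dirichlet problem for the Laplace equation
in a domain $\Omega\subseteq\R^3$ by computing the Neumann values of the
solution from its Dirichlet values \cite{SASC11}. Let $\psi_1,\dots,\psi_n$
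be continuous basis functions on the boundary $\Gamma$, and let $u_j$ be the
harmonic extension of $\psi_j$. The Galerkin matrix of the
\emph{Dirichlet-to-Neumann operator} has the entries
\begin{equation}\label{eq:matrix}
  G_{ij} := \int_\Gamma \psi_i\,\partial_\nu u_j\,dz
          = \int_\Omega \nabla u_i\cdot\nabla u_j\,dz .
\end{equation}
Since the functions $u_j$ are unknown, this matrix is usually avoided. One
discretizes the single and double layer operators instead, compresses them by
panel clustering \cite{HANO89}, the fast multipole method \cite{GRRO87} or
$\htwo$-matrices \cite{BO10}, and solves a linear system for every new set of
Dirichlet values.

The layer operators are built from a translation-invariant kernel function.
B\"orm and Henningsen \cite{BOHE22} have shown how to benefit from this on
unstructured quasi-uniform meshes: with a regular hierarchy of boxes and
polynomial cluster bases of rank $k$, only $\mathcal{O}(\log n)$ different
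coupling and transfer matrices occur, so that $\mathcal{O}(k^2\log n)$
coefficients describe the farfield.

It is natural to ask whether the solution operator has an equally short
description. Inverses of finite element and boundary element matrices can be
approximated by $\mathcal{H}$- and $\htwo$-matrices
\cite{BEHA03,BO10b,FAMEPR16}, but these results provide individual factors
for every block, and the number of blocks grows almost linearly with $n$.
Quantized tensor formats reach polylogarithmic storage for the inverse
Laplacian on tensor grids \cite{KAKH12} and for individual solutions on
polygons \cite{KASC18}; see \cite{BAKA20} for corresponding solvers. Corona,
Rahimian and Zorin \cite{CORAZO17} observe a similar compression for inverses
of integral operators on uniformly refined partitions, while their rank
bounds concern the matrices before inversion. On polyhedra, $hp$ finite
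elements approximate an individual solution with analytic data at an
exponential rate \cite{CODANI12,SCSC18}, with constants that depend on the
shape of the domain. In two dimensions, Bishop \cite{BI10} computes conformal
maps onto polygons at a cost that is independent of the shape. We are not
aware of a comparable bound in three dimensions.

In this article, we answer the question for polyhedra. Let $\Gamma$ consist
of $m$ triangles in the unit cube, let $\varepsilon\in(0,\frac12]$, and let
$\lambda:=\log_2(m/\varepsilon)$. We construct a piecewise polynomial kernel
function with $\poly(m)\,\lambda^6$ pieces of degree $\mathcal{O}(\lambda)$
that reproduces the Dirichlet-to-Neumann form up to $\varepsilon$ for
\emph{all} data of Lipschitz norm at most one. No assumption on the shape of
$\Gamma$ is needed. The coefficient matrices of the pieces serve as the
coupling matrices of an $\htwo$-matrix approximation of \eqref{eq:matrix} on
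every quasi-uniform unstructured mesh of width at least $\varepsilon$. The
leaf matrices contain only polynomial moments of the basis functions. This
restriction is essential, since arbitrary leaf matrices could hide the
low-rank factors of all blocks. Once the pieces are known, the approximation
of $G$ is assembled and applied in $n\poly(m,\lambda)$ operations, without
solving a linear system. The pieces themselves are computed in
$\poly(m,\lambda,\log(2/\rho))$ operations if every triangle of $\Gamma$
contains a disc of radius $\rho$.

The difficulty lies near the diagonal $x=y$. Interior regularity makes the
kernel analytic on sets whose size is proportional to $\|x-y\|$, and far too
many of these sets are needed to cover $\Gamma\times\Gamma$.
Translation-invariance would allow us to move $x$ and $y$ together over long
distances, but a translation does not map $\Omega$ to itself. We therefore
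replace it by a deformation $z\mapsto z+v(z)$ that moves both points and
preserves all faces of the polyhedron. The kernel depends holomorphically on
$v$ as long as the \emph{Lipschitz constant} of $v$ is small, no matter how
large the displacement is in comparison to $\|x-y\|$. Our main task is to
construct sufficiently many of these deformations, with bounds that depend
only on $m$.

Several ingredients have well-known ancestors. Holomorphic dependence on
domain deformations is used in uncertainty quantification
\cite{CANOTE16,COSCZE18}, and deducing analyticity from an artificial
parameter is a classical device, see, e.g., \cite{AN90}. Lipschitz vector
fields tangent to singular sets appear in the work of Mostowski \cite{MO85}.
Our construction by projections along transversal directions is a linear and
quantitative relative of cylindrical decompositions \cite{CO75} and Lipschitz
triangulations \cite{VA05}.

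Section~\ref{se:construction} defines the kernel function and the
$\htwo$-matrix. Section~\ref{se:error} constructs the deformations and
derives the error bound, Theorem~\ref{th:error}.
Section~\ref{se:complexity} shows how the coefficients can be computed and
collects the bounds for storage and work in Theorem~\ref{th:total}.

\section{\texorpdfstring{$\mathcal{H}^2$}{H2}-matrices for
         Dirichlet-to-Neumann operators}
\label{se:construction}

The letters $C$ and $c$ denote positive absolute constants, and
$\poly(\dots)$ denotes a polynomial with absolute coefficients. All of them
may change from line to line. Lipschitz constants $\Lip(\cdot)$ refer to the
Euclidean distance, and $\dist_\infty$ is the distance in the maximum norm.
The linear part of an affine function $a$ is written as $a'$, i.e.,
$a(p+w)=a(p)+a'(w)$.

\begin{definition}[Polyhedral sets]
A finite set $\cA$ of affine functions on $\R^3$ partitions $\R^3$ into
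convex \emph{sign classes}, the maximal sets on which
$\sign a\in\{-1,0,1\}$ is constant for every $a\in\cA$. An open set is called
\emph{polyhedral with respect to $\cA$} if it is a union of sign classes.
\end{definition}

Let $\Gamma\subseteq[0,1]^3$ be the union of closed non-degenerate triangles
$\Delta_1,\dots,\Delta_m$, which may touch or intersect in any way. Let
$\Omega$ be a union of connected components of $\R^3\setminus\Gamma$. We
describe each triangle by its plane and three perpendicular planes through
its edges, and we collect the corresponding $4m$ affine functions in
$\cA_\Omega$. Every sign class lies either in $\Gamma$ or in one component of
its complement, so $\Omega$ is polyhedral with respect to $\cA_\Omega$. Our
algorithms receive the vertices of the triangles and the list of sign classes
that make up $\Omega$.

Let $H\subseteq L^6(\R^3)$ be the completion of $C_c^\infty(\R^3)$ in the
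norm $|F|_1:=\|\nabla F\|_{L^2(\R^3)}$, let $H_0(\Omega)$ be the closure of
$C_c^\infty(\Omega)$ in $H$, and let $P_\Omega$ be the orthogonal projection
onto $H_0(\Omega)$. The function $F-P_\Omega F$ is harmonic in $\Omega$ and
has the boundary values of $F$.

\begin{definition}[Dirichlet-to-Neumann form]
For $F_1,F_2\in H$ we let
\begin{equation*}
  \cE(F_1,F_2)
  := \int_\Omega\nabla(F_1-P_\Omega F_1)\cdot\nabla(F_2-P_\Omega F_2)\,dz
   = \int_\Omega\nabla(F_1-P_\Omega F_1)\cdot\nabla F_2\,dz .
\end{equation*}
\end{definition}

This form is symmetric and satisfies $0\le\cE(F,F)\le|F|_1^2$. If a compactly
supported Lipschitz function $F$ vanishes on $\Gamma$, we have
$1_\Omega F\in H_0(\Omega)$ and hence $\cE(F,F)=0$. We can therefore define
$\cE(f_1,f_2)$ for Lipschitz functions on $\Gamma$ by choosing arbitrary
compactly supported Lipschitz extensions. These functions are measured by
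\begin{equation*}
  \|f\|_{\Lip} := \max\{\|f\|_{\infty,\Gamma},\Lip(f)\}.
\end{equation*}
If $\Omega$ is a Lipschitz polyhedron with boundary $\Gamma$, the matrix
$G_{ij}:=\cE(\psi_i,\psi_j)$ is the one in \eqref{eq:matrix}. For the same
surface, the choice $\Omega=\R^3\setminus\Gamma$ yields the Galerkin matrix
of the inverse of the single layer operator.

Given $\varepsilon\in(0,\frac12]$, we use the parameters
\begin{equation}\label{eq:parameters}
  \lambda:=\log_2(m/\varepsilon),\qquad
  \delta\sim\varepsilon^2/m,\qquad
  \eta\sim m^{-14},\qquad
  \omega\sim\varepsilon\delta^5m^{-8},\qquad
  \theta\sim\lambda .
\end{equation}
The hidden absolute constants are chosen in this order, sufficiently small
for $\delta$, $\eta$ and $\omega$, and sufficiently large for $\theta\in\N$.
In particular, $\delta\le\varepsilon$, $m\delta\le1$ and $\eta\le\frac18$.

\paragraph{Smoothing.}
In the first phase, we replace $\cE$ by an integral operator with a bounded
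kernel. With the trilinear hat function
$\varphi(z):=\prod_{i=1}^3\max\{0,1-|z_i|\}$ we define
\begin{equation*}
  \varphi_{\delta,x}(z):=\delta^{-3}\varphi((z-x)/\delta),\qquad
  g(x,y):=\cE(\varphi_{\delta,x},\varphi_{\delta,y})
  \qquad\text{for all } x,y\in\R^3 .
\end{equation*}
The kernel $g$ is continuous and bounded by $C\delta^{-5}$. It will be
integrated over the neighbourhood $\Gamma_\delta:=\Gamma+[-\delta,\delta]^3$
of the surface. For $x\in\Gamma_\delta$, we take the smallest $i$ with
$\dist_\infty(x,\Delta_i)\le\delta$ and let $\pi(x)$ be the Euclidean
projection of $x$ onto $\Delta_i$. The map $\pi$ is piecewise affine and
satisfies $\|\pi(x)-x\|_2\le\sqrt3\,\delta$. A function $f$ on $\Gamma$ is
extended by
\begin{equation*}
  f^\delta:=f\circ\pi\quad\text{on }\Gamma_\delta,\qquad
  f^\delta:=0\quad\text{elsewhere}.
\end{equation*}

\paragraph{Cells.}
In the second phase, we construct the sets on which $g$ will be replaced by
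polynomials. They are derived from affine functions that record the positions
of the hat functions relative to the polyhedron.

\begin{definition}[Elimination]\label{de:elimination}
Let $\cA$ be a set of at most $M$ affine functions of
$(p,z)\in\R^r\times\R^d$. We define a set $\cB(\cA)$ of affine functions of
$p$. If no element of $\cA$ depends on $z$, in particular if $d=0$, we let
$\cB(\cA):=\cA$. Otherwise we choose $e\in\{1,\dots,2M\}^d$ with
\begin{equation}\label{eq:transversal}
  |\nabla_z a\cdot e|\ge\tfrac12\|\nabla_z a\|_\infty
  \qquad\text{for all } a\in\cA
\end{equation}
and introduce coordinates $(\hat z,\xi)\in\R^{d-1}\times\R$ by
$z=(\hat z,0)+\xi e$. Each element of $\cA$ that depends on $z$ is a non-zero
multiple of a function $\xi-f_j(p,\hat z)$, where $f_j$ is affine and
$\|\nabla_{\hat z}f_j\|_\infty\le2$. Let $\widehat\cA$ consist of the other
elements of $\cA$ and of all differences $f_i-f_j$ with $i<j$. These are at
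most $M^2$ functions of $(p,\hat z)$, and we let
$\cB(\cA):=\cB(\widehat\cA)$.
\end{definition}

A vector $e$ with \eqref{eq:transversal} exists. Indeed, given $a$, fix all
coordinates of $e$ except for one in which $\nabla_z a$ has an entry of
maximal modulus. At most one of the $2M$ values of the free coordinate
violates the inequality, so all of $\cA$ excludes at most half of the
candidates. For $d=3$ we obtain $|\cB(\cA)|\le M^8$.

A finite set $\cB$ of affine functions on $\R^r$, $r\le6$, assigns to each
point $p$ the symmetric convex set
\begin{equation*}
  D_\cB(p):=\{w\in\R^r : |b'(w)|\le|b(p)|\text{ for all } b\in\cB\},
\end{equation*}
a polyhedral version of the Dikin ellipsoid of linear programming. This set
does not change if we remove the constant functions from $\cB$ and scale the
others to $\|\nabla b\|_\infty=1$. Having done so, we cut a cube $[-R,R]^r$,
$R\ge1$, by the hyperplanes
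\begin{equation*}
  b(p)=\pm\omega(1+\eta)^j,\qquad b\in\cB,\quad j\in\{0,\dots,j_{max}\},
\end{equation*}
where $j_{max}$ is minimal with $\omega(1+\eta)^{j_{max}}\ge2rR/\eta$. We
discard the resulting open polytopes on which $|b|<\omega$ holds for some
$b\in\cB$. The remaining ones are called \emph{cells} and form the set
$\cP(\cB,R)$. Since $K\ge1$ hyperplanes create at most $CK^r$ polytopes, and
since the discarded ones lie in $|\cB|$ thin slabs, we have
\begin{gather}
  |\cP(\cB,R)|\le
  C\big((1+|\cB|)\,\eta^{-1}\log(R/(\eta\omega))\big)^r,\label{eq:count}\\
  \operatorname{vol}\Big([-R,R]^r\setminus\bigcup\cP(\cB,R)\Big)
  \le C|\cB|\,\omega R^{r-1}.\label{eq:slabs}
\end{gather}
Every cell $Z$ satisfies
\begin{equation}\label{eq:small}
  \tilde p-p\in\eta D_\cB(p)\qquad\text{for all } p,\tilde p\in\overline Z .
\end{equation}
Indeed, either $b(p)$ and $b(\tilde p)$ lie between the same two consecutive
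thresholds of equal sign, or we have
$|b(\tilde p)-b(p)|\le2rR\le\eta|b(p)|$.

The hat function $\varphi_{\delta,x}$ is polynomial between the zero sets of
the nine functions
\begin{equation*}
  \cA_{\delta,x}:=\{z_i-x_i-j\delta : i\in\{1,2,3\},\ j\in\{-1,0,1\}\}.
\end{equation*}
We eliminate $z$, first with the parameter $p=x$ and then with $p=(x,y)$, and
define
\begin{align*}
  \cB_1&:=\cB(\cA_\Omega\cup\cA_{\delta,x}),\\
  \cB_2&:=\cB(\cA_\Omega\cup\cA_{\delta,x}\cup\cA_{\delta,y})
     \cup\{b(x),b(y):b\in\cB_1\}\cup\{x_i-y_i:i\in\{1,2,3\}\}.
\end{align*}
Both sets have at most $Cm^8$ elements. By \eqref{eq:parameters} and
\eqref{eq:count}, the sets of cells $\cP_1:=\cP(\cB_1,2)$ in $\R^3$ and
$\cP_2:=\cP(\cB_2,2)$ in $\R^6$ satisfy
\begin{equation}\label{eq:cells}
  |\cP_1|\le Cm^{66}\lambda^3,\qquad |\cP_2|\le Cm^{132}\lambda^6 .
\end{equation}

\paragraph{Interpolation.}
In the third phase, we assign a polynomial to every cell $Z\in\cP_2$. It has
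to be accurate on every admissible block that meets $Z$, so we enlarge the
cell. We fix $p_Z=(x_Z,y_Z)\in Z$ and let $d_Z:=\|x_Z-y_Z\|_\infty$. If
$d_Z<4\delta$, we let $Z^+:=\overline Z$, and otherwise
\begin{equation}\label{eq:enlarged}
  Z^+:=\overline Z+2\eta\,\big\{w\in D_{\cB_1}(x_Z)\times D_{\cB_1}(y_Z):
        \|w\|_\infty\le d_Z\big\}.
\end{equation}
This is a convex polytope in $[-3,3]^6$. Among the simplices spanned by its
vertices we choose one of maximal volume. Let $g_Z$ be the polynomial of
total degree at most $\theta$ that interpolates $g$ in the points of this
simplex whose barycentric coordinates are multiples of $1/\theta$. Errors of
up to $2^{-9\theta}$ are permitted in the interpolated values. Our
approximate kernel function is
\begin{equation*}
  \tilde g:=\sum_{Z\in\cP_2}1_Z\,g_Z,\qquad
  g_Z(x,y)=\sum_{\nu,\mu\in\Theta}(S_Z)_{\nu\mu}\,x^\nu y^\mu ,
\end{equation*}
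with $\Theta:=\{\nu\in\N_0^3:|\nu|\le\theta\}$ and
$S_Z\in\R^{\Theta\times\Theta}$. The rank is $k:=|\Theta|\le C\lambda^3$.

\paragraph{The matrix.}
The mesh enters only in the fourth phase.

\begin{assumption}[Basis functions]\label{as:mesh}
There are $h\in[\varepsilon,1]$ and $\Cms\in\N$ with the following
properties. Each of the functions $\psi_1,\dots,\psi_n$ is Lipschitz
continuous on $\Gamma$. Its support has diameter at most $h$ and consists of
at most $\Cms$ triangles, on each of which the function is a polynomial of
degree at most $\Cms$. Every cube of side length $h$ meets at most $\Cms$
supports.
\end{assumption}

We split $[-2,2]^3$ recursively into eight congruent boxes until the side
length lies in $[h,2h)$. Only boxes within distance $2h$ of the support of a
basis function are kept. On every level, they cover the supports of all
$\psi_i^\delta$. Two boxes $t,s$ of the same level are \emph{admissible} if
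\begin{equation}\label{eq:admissible}
  \operatorname{side}(t)\le\eta\dist_\infty(t,s).
\end{equation}
Starting with the pair of roots, we replace inadmissible pairs by all pairs
of their sons for as long as sons exist. The admissible and inadmissible
leaves of this block tree are collected in $\cL^+$ and $\cL^-$.

A \emph{cluster} is the intersection of a box $t$ and a cell $X\in\cP_1$. Its
basis $V_{t,X}\in\R^{n\times\Theta}$ consists of the moments
\begin{equation*}
  (V_{t,X})_{i\nu}:=\int_{t\cap X}\psi_i^\delta(x)\,x^\nu\,dx .
\end{equation*}
If $t$ has sons, $V_{t,X}$ is the sum of their matrices $V_{t',X}$. All
transfer matrices are therefore identities, and only the sparse \emph{leaf
matrices} are stored. As in panel clustering, a basis function may contribute
to several clusters.

For $(t,s)\in\cL^+$ and $X,Y\in\cP_1$, we pick a cell $Z\in\cP_2$ that meets
the block $(t\cap X)\times(s\cap Y)$ and use $S_{t,s,X,Y}:=S_Z$ as the
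\emph{coupling matrix}. If there is no such cell, we let $S_{t,s,X,Y}:=0$.
The approximation of $G$ is
\begin{equation}\label{eq:h2}
  \widetilde G:=N+\sum_{(t,s)\in\cL^+}\ \sum_{X,Y\in\cP_1}
      V_{t,X}\,S_{t,s,X,Y}\,V_{s,Y}^T
\end{equation}
with the sparse \emph{nearfield matrix}
\begin{equation*}
  N_{ij}:=\sum_{(t,s)\in\cL^-}\int_t\int_s
     \psi_i^\delta(x)\,\tilde g(x,y)\,\psi_j^\delta(y)\,dy\,dx .
\end{equation*}

\section{Error estimates}
\label{se:error}

We begin with the error of the first phase.

\begin{lemma}[Smoothing error]\label{le:smoothing}
All Lipschitz functions $f_1,f_2$ on $\Gamma$ satisfy
\begin{equation*}
  \Big|\cE(f_1,f_2)-\iint f_1^\delta(x)\,g(x,y)\,f_2^\delta(y)\,dy\,dx\Big|
  \le C\sqrt{m\delta}\,\|f_1\|_{\Lip}\|f_2\|_{\Lip}.
\end{equation*}
\end{lemma}
\begin{proof}
We abbreviate $\varphi_\delta:=\varphi_{\delta,0}$. Since $\cE$ is bounded on
$H$, the double integral equals
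$\cE(\varphi_\delta*f_1^\delta,\varphi_\delta*f_2^\delta)$.

Let $\|f\|_{\Lip}\le1$, and let $F$ be an extension of $f$ with
$\Lip(F)\le C$ and support in $[-2,2]^3$. Then $\cE(f,f)\le|F|_1^2\le C$. Let
$\widetilde F$ be equal to $f^\delta$ on $\Gamma_\delta$ and to $F$
elsewhere. We have $|\widetilde F-F|\le C\delta$, and therefore
\begin{equation*}
  D:=\varphi_\delta*\widetilde F-F
    =\varphi_\delta*(\widetilde F-F)+(\varphi_\delta*F-F)
\end{equation*}
satisfies $|D|\le C\delta$ and $|\nabla D|\le C$. On $\Gamma$, the function
$\varphi_\delta*f^\delta-f$ coincides with $D$, and hence with $\chi D$ for
$\chi:=\max\{0,1-\dist_\infty(\cdot,\Gamma)/\delta\}$. This gives
\begin{equation*}
  \cE(\varphi_\delta*f^\delta-f,\varphi_\delta*f^\delta-f)
  \le|\chi D|_1^2\le C\operatorname{vol}(\Gamma_\delta)\le Cm\delta .
\end{equation*}
The claim follows from the Cauchy-Schwarz inequality for $\cE$ and
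$m\delta\le1$.
\end{proof}

The next lemma takes the place of translation-invariance. If the parameter
$p$ is displaced by a vector in $D_{\cB(\cA)}(p)$, all planes described by
$\cA$ can be followed by one vector field, and its Lipschitz constant does
not depend on the angles and distances between these planes.

\begin{lemma}[Lipschitz fields]\label{le:fields}
Let $\cA$ be a set of at most $M$ affine functions on $\R^r\times\R^d$ with
$d\le3$. For all $p\in\R^r$ and $w\in D_{\cB(\cA)}(p)$ there is a field
$v\colon\R^d\to\R^d$ with $\Lip(v)\le CM^{14}$ and
\begin{equation}\label{eq:follow}
  |a'(w,v(z))|\le|a(p,z)|\qquad\text{for all } a\in\cA,\ z\in\R^d .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $d$ and denote the bound for the Lipschitz constant by
$\Lambda_d(M)$. If no element of $\cA$ depends on $z$, the field $v=0$
satisfies \eqref{eq:follow} by the definition of $D_\cA(p)$. In particular,
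$\Lambda_0(M)=0$.

Otherwise we work in the coordinates $(\hat z,\xi)$ of
Definition~\ref{de:elimination}. Let $\hat v$ be the field provided by the
induction hypothesis for $\widehat\cA$, and let
$\alpha_j(\hat z):=f_j'(w,\hat v(\hat z))$. Since $\widehat\cA$ contains the
differences of the $f_j$, we have
\begin{equation}\label{eq:compatible}
  |\alpha_i(\hat z)-\alpha_j(\hat z)|\le|f_i(p,\hat z)-f_j(p,\hat z)| .
\end{equation}
We let $v:=(\hat v,v_\xi)$, where the last component is given by McShane's
formula \cite{MC34},
\begin{equation*}
  v_\xi(\hat z,\xi):=\min_j\big(\alpha_j(\hat z)+|\xi-f_j(p,\hat z)|\big).
\end{equation*}
For every $i$ we have $v_\xi\le\alpha_i+|\xi-f_i|$, while
\eqref{eq:compatible} yields
\begin{equation*}
  \alpha_j+|\xi-f_j|\ge\alpha_i-|f_i-f_j|+|\xi-f_j|\ge\alpha_i-|\xi-f_i|
  \qquad\text{for all } j .
\end{equation*}
Hence $|v_\xi-\alpha_i|\le|\xi-f_i|$, and this is \eqref{eq:follow} for the
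multiples of $\xi-f_i$. The other elements of $\cA$ belong to $\widehat\cA$
and are covered by the induction hypothesis.

Due to $\|\nabla_{\hat z}f_j\|_\infty\le2$, the Lipschitz constant of $v$ in
the coordinates $(\hat z,\xi)$ is at most $C(1+\Lip(\hat v))$. The change of
coordinates and its inverse have norms of at most $CM$. We conclude that
$\Lambda_d(M)\le CM^2(1+\Lambda_{d-1}(M^2))$, which leads to the exponents
$2$, $6$ and $14$ for $d=1,2,3$.
\end{proof}

In the following definition and lemma, $\Omega$ may be any open set that is
polyhedral with respect to some set $\cA_\Omega$, and the two hat functions
may have arbitrary widths $\delta,\delta'\in(0,1]$. This generality is needed
in Section~\ref{se:complexity}. We fix an absolute constant $c_0\in(0,1)$
such that
\begin{equation}\label{eq:c0}
  \|\det(J)J^{-1}J^{-T}-I\|_2\le\tfrac12
  \qquad\text{for all } J\in\mathbb{C}^{3\times3}
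  \text{ with }\|J-I\|_2\le c_0 .
\end{equation}

\begin{definition}[Motions]\label{de:motion}
A \emph{motion} at $p=(x,y)\in\R^6$ consists of a \emph{velocity}
$w=(w_x,w_y)\in\R^6$ and a Lipschitz field $v\colon\R^3\to\R^3$ such that
\begin{enumerate}
\item[(a)] $a'(v(z))=0$ for all $a\in\cA_\Omega$ and all $z$ with $a(z)=0$,
\item[(b)] $v_i(z)=w_{x,i}$ for all $i\in\{1,2,3\}$ and all
  $z\in x+[-\delta,\delta]^3$ with $z_i-x_i\in\{-\delta,0,\delta\}$,
\item[(c)] condition (b) also holds with $y,w_y,\delta'$ in place of
  $x,w_x,\delta$.
\end{enumerate}
A vector $w$ is \emph{slow at $p$} if it is the velocity of a motion with
$\Lip(v)\le2^{-9}c_0$.
\end{definition}

The motions at $p$ form a vector space. Note that \eqref{eq:follow} implies
(a) if $\cA$ contains $\cA_\Omega$, and that it implies (b) if $\cA$ contains
$\cA_{\delta,x}$.

\begin{lemma}[Expansion along motions]\label{le:taylor}
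Let $K$ be one of the functions
\begin{equation*}
  K_1(x,y):=\cE(\varphi_{\delta,x},\varphi_{\delta',y}),\qquad
  K_2(x,y):=\int(P_\Omega\varphi_{\delta,x})\,\varphi_{\delta',y}\,dz .
\end{equation*}
Then $|K|\le C(\delta\delta')^{-5/2}$. For all $p\in\R^6$ and $\theta\in\N$
there is a polynomial $T$ of total degree at most $\theta$ with
\begin{equation*}
  |K(p+w)-T(w)|\le C(\delta\delta')^{-5/2}\,2^{-9\theta}
  \qquad\text{for all $w$ that are slow at $p$}.
\end{equation*}
\end{lemma}
\begin{proof}
\emph{Step 1: the deformation.}
Let $(w,v)$ be a motion at $p=(x,y)$ with $\Lip(v)<c_0$. Then
$\Phi(z):=z+v(z)$ is a bi-Lipschitz bijection of $\R^3$. Let
$a\in\cA_\Omega$ be non-constant, and let $z_0$ be the orthogonal projection
of $z$ onto the plane $\{a=0\}$. Condition (a) gives
\begin{equation*}
  |a(\Phi(z))-a(z)|=|a'(v(z)-v(z_0))|\le\Lip(v)\,|a(z)| .
\end{equation*}
Thus $\Phi$ preserves all sign classes. It follows that
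$\Phi(\Omega)=\Omega$ and that composition with $\Phi$ maps $H_0(\Omega)$
onto itself.

\emph{Step 2: the hat functions.}
Let $Q:=x+[-\delta,\delta]^3$. Moving along the $i$-th axis inside $Q$, we
obtain from (b)
\begin{equation}\label{eq:hatbound}
  |v_i(z)-w_{x,i}|\le\Lip(v)\dist(z_i-x_i,\{-\delta,0,\delta\})
  \qquad\text{for all } z\in Q .
\end{equation}
Consequently, $\Phi_i(z)-x_i-w_{x,i}$ has the same position relative to
$-\delta$, $0$ and $\delta$ as $z_i-x_i$. In particular, $\Phi$ maps the
interior and the boundary of $Q$ into the interior and the boundary of
$Q+w_x$. The image of the interior of $Q$ is then open and relatively closed
in the interior of $Q+w_x$, and hence equal to it. Since $\Phi$ is injective,
$F_1:=\varphi_{\delta,x+w_x}\circ\Phi$ vanishes outside of $Q$, while on $Q$
we have
\begin{equation}\label{eq:pullback}
  F_1(z)=\delta^{-3}\prod_{i=1}^3\Big(1-\frac{|z_i-x_i|}{\delta}
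     -\sign(z_i-x_i)\,\frac{v_i(z)-w_{x,i}}{\delta}\Big).
\end{equation}
An analogous formula holds for $F_2:=\varphi_{\delta',y+w_y}\circ\Phi$.

\emph{Step 3: the boundary value problem.}
Let $J:=I+Dv$ and $A:=\det(J)J^{-1}J^{-T}$. By a change of variables,
$q:=(P_\Omega\varphi_{\delta,x+w_x})\circ\Phi\in H_0(\Omega)$ solves
\begin{equation}\label{eq:transformed}
  \int A\nabla(F_1-q)\cdot\nabla\phi\,dz=0
  \qquad\text{for all }\phi\in H_0(\Omega),
\end{equation}
and we have
\begin{equation}\label{eq:functionals}
  K_1(p+w)=\int_\Omega A\nabla(F_1-q)\cdot\nabla F_2\,dz,\qquad
  K_2(p+w)=\int q\,F_2\det(J)\,dz .
\end{equation}

\emph{Step 4: holomorphic extension.}
Given finitely many motions $(w^j,v^j)$, we insert
$(w,v)=\sum_j\zeta_j(w^j,v^j)$ with \emph{complex} coefficients satisfying
$\sum_j|\zeta_j|\Lip(v^j)<c_0$ into the formulas for $F_1$, $F_2$, $J$ and
$A$. Applying \eqref{eq:hatbound} to each of the motions, we see that the
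$i$-th factor in \eqref{eq:pullback} is continuous on $Q$, vanishes for
$z_i-x_i=\pm\delta$, is bounded by $2$, and has a gradient bounded by
$2/\delta$. Hence $F_1$ and $F_2$ are polynomials in $\zeta$ with values in
the complexification of $H$, and
\begin{equation*}
  |F_1|_1\le C\delta^{-5/2},\qquad
  |F_2|_1+\|F_2\|_{L^{6/5}}\le C(\delta')^{-5/2}.
\end{equation*}
The matrix $A$ is a holomorphic function of $\zeta$ with values in
$L^\infty$, and \eqref{eq:c0} gives $\|A-I\|_2\le\frac12$. By a Neumann
series, \eqref{eq:transformed} has a unique solution $q$. It depends
holomorphically on $\zeta$ and satisfies $|q|_1\le3|F_1|_1$. Using
$\|q\|_{L^6}\le C|q|_1$, we find that the integrals in
\eqref{eq:functionals} are holomorphic in $\zeta$ and bounded by
$\beta:=C(\delta\delta')^{-5/2}$. For $\zeta=0$, this is the first claim.

\emph{Step 5: Taylor expansion.}
The velocities of all motions at $p$ form a subspace $W\subseteq\R^6$.
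Applying Step~4 to motions whose velocities are a basis of $W$ shows that
$w\mapsto K(p+w)$ is real-analytic near zero in $W$. Let $T$ be its Taylor
polynomial of degree $\theta$, extended to $\R^6$ by a linear projection onto
$W$. If $w$ is slow, Step~4 applied to a single motion shows that
$\zeta\mapsto K(p+\zeta w)$ extends holomorphically to the disc
$|\zeta|<2^9$, where it is bounded by $\beta$. Its Taylor polynomial is
$T(\zeta w)$, so Cauchy's estimates yield
$|K(p+w)-T(w)|\le\beta\sum_{j>\theta}2^{-9j}\le\beta\,2^{-9\theta}$.
\end{proof}

We return to the setting of Section~\ref{se:construction}, where
$\delta'=\delta$ and $K_1=g$.

\begin{lemma}[Interpolation error]\label{le:interpolation}
For every $Z\in\cP_2$ we have $|g-g_Z|\le C\delta^{-5}2^{-\theta}$ on $Z^+$.
\end{lemma}
\begin{proof}
We first show that all vectors in $Z^+-p_Z$ are slow at $p_Z$. By
\eqref{eq:small} and \eqref{eq:enlarged}, they have the form
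\begin{equation*}
  \eta w^0+2\eta(w^1,0)+2\eta(0,w^2),\qquad
  w^0\in D_{\cB_2}(p_Z),\quad w^1\in D_{\cB_1}(x_Z),\quad
  w^2\in D_{\cB_1}(y_Z),
\end{equation*}
with $\|w^1\|_\infty,\|w^2\|_\infty\le d_Z$. The last two terms are present
only if $d_Z\ge4\delta$. Lemma~\ref{le:fields}, applied to
$\cA_\Omega\cup\cA_{\delta,x}\cup\cA_{\delta,y}$, provides a motion with
velocity $w^0$ and Lipschitz constant at most $Cm^{14}$.

Applied to $\cA_\Omega\cup\cA_{\delta,x}$ and $w^1$, the same lemma provides
a field $v$ with $\Lip(v)\le Cm^{14}$ that satisfies (a) and (b), and in
particular $v(x_Z)=w^1$. Let $\chi$ be a function with values in $[0,1]$ and
$\Lip(\chi)\le4/d_Z$ that equals one for $\|z-x_Z\|_\infty\le d_Z/4$ and zero
for $\|z-x_Z\|_\infty\ge d_Z/2$. Due to $d_Z\ge4\delta$, the field $\chi v$
equals $v$ on $x_Z+[-\delta,\delta]^3$ and vanishes on
$y_Z+[-\delta,\delta]^3$. It still satisfies (a), so it is a motion with
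velocity $(w^1,0)$. On the support of $\chi$ we have
$\|v\|_2\le Cm^{14}d_Z$, which implies $\Lip(\chi v)\le Cm^{14}$. We treat
$w^2$ in the same way and add the three motions. The sum has a Lipschitz
constant of at most $C\eta m^{14}$, and this is below $2^{-9}c_0$ by our
choice of $\eta$.

By Lemma~\ref{le:taylor}, a polynomial of total degree at most $\theta$
approximates $g$ on $Z^+$ up to $C\delta^{-5}2^{-9\theta}$. It remains to
bound the Lebesgue constant. Let $\kappa_0,\dots,\kappa_6$ be the barycentric
coordinates of the chosen simplex. Since its volume is maximal, Cramer's rule
gives $|\kappa_i|\le1$ at the vertices of $Z^+$, and hence on all of $Z^+$.
The Lagrange polynomials are $\prod_{i=0}^6\binom{\theta\kappa_i}{\nu_i}$
with $\nu\in\N_0^7$ and $|\nu|=\theta$. The sum of their moduli on $Z^+$ is
at most
\begin{equation*}
  \sum_{|\nu|=\theta}\prod_{i=0}^6\binom{\theta+\nu_i-1}{\nu_i}
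  =\binom{8\theta-1}{\theta}\le2^{8\theta},
\end{equation*}
where both sides of the equation are the coefficient of $\xi^\theta$ in
$(1-\xi)^{-7\theta}$. Including the permitted errors in the interpolated
values, we arrive at
$|g-g_Z|\le(1+2^{8\theta})\,C\delta^{-5}2^{-9\theta}+2^{8\theta}2^{-9\theta}$.
\end{proof}

The following lemma explains why a short list of coupling matrices suffices
for all blocks on all levels.

\begin{lemma}[Admissible blocks]\label{le:blocks}
Let $(t,s)\in\cL^+$ and $X,Y\in\cP_1$. If the block
$(t\cap X)\times(s\cap Y)$ meets a cell $Z\in\cP_2$, it is contained in
$Z^+$.
\end{lemma}
\begin{proof}
Let $(x,y)$ be a common point of the block and $Z$. By \eqref{eq:small}, we
have $|b(x,y)|\le2|b(p_Z)|$ for all $b\in\cB_2$. For the functions that were
added in the definition of $\cB_2$, this means
\begin{equation*}
  D_{\cB_1}(x)\subseteq2D_{\cB_1}(x_Z),\qquad
  D_{\cB_1}(y)\subseteq2D_{\cB_1}(y_Z),\qquad
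  \|x-y\|_\infty\le2d_Z .
\end{equation*}
Condition \eqref{eq:admissible} gives $\|x-y\|_\infty\ge h/\eta\ge8\delta$,
so $d_Z\ge4\delta$, and $Z^+$ is given by \eqref{eq:enlarged}.

Let $(\tilde x,\tilde y)$ be any point of the block. Applying
\eqref{eq:small} to $X$ yields
$\tilde x-x\in\eta D_{\cB_1}(x)\subseteq2\eta D_{\cB_1}(x_Z)$, and
\eqref{eq:admissible} yields
$\|\tilde x-x\|_\infty\le\eta\|x-y\|_\infty\le2\eta d_Z$. The same reasoning
applies to $\tilde y-y$, and therefore $(\tilde x,\tilde y)\in Z^+$.
\end{proof}

\begin{theorem}[Approximation error]\label{th:error}
Let $\Gamma\subseteq[0,1]^3$ be any union of $m$ triangles, let $\Omega$ be
any union of components of $\R^3\setminus\Gamma$, and let
$\varepsilon\in(0,\frac12]$. All Lipschitz functions $f_1,f_2$ on $\Gamma$
satisfy
\begin{equation*}
  \Big|\cE(f_1,f_2)
   -\iint f_1^\delta(x)\,\tilde g(x,y)\,f_2^\delta(y)\,dy\,dx\Big|
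  \le\varepsilon\,\|f_1\|_{\Lip}\|f_2\|_{\Lip}.
\end{equation*}
Under Assumption~\ref{as:mesh}, we also have
\begin{equation*}
  |\alpha^T(G-\widetilde G)\beta|
  \le\varepsilon\,\Big\|\sum_{i=1}^n\alpha_i\psi_i\Big\|_{\Lip}
     \Big\|\sum_{j=1}^n\beta_j\psi_j\Big\|_{\Lip}
  \qquad\text{for all }\alpha,\beta\in\R^n .
\end{equation*}
\end{theorem}
\begin{proof}
Let $E$ be the set of all $(x,y)\in[-2,2]^6$ for which $(x,y)$ lies in no
cell of $\cP_2$, or $x$ or $y$ lies in no cell of $\cP_1$. By
\eqref{eq:slabs}, its volume is at most $Cm^8\omega$. At every point of
$[-2,2]^6$, either Lemma~\ref{le:interpolation} gives
$|g-\tilde g|\le C\delta^{-5}2^{-\theta}$, or the point belongs to $E$ and
$\tilde g$ vanishes there. With $|g|\le C\delta^{-5}$ we find
\begin{equation*}
  \|g-\tilde g\|_{L^1([-2,2]^6)}\le C\delta^{-5}(2^{-\theta}+m^8\omega).
\end{equation*}
By \eqref{eq:parameters}, this bound and the factor $C\sqrt{m\delta}$ in
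Lemma~\ref{le:smoothing} are both at most $\varepsilon/2$. Since
$|f^\delta|\le\|f\|_{\Lip}$, the first claim follows.

Let $f_1=\sum_i\alpha_i\psi_i$ and $f_2=\sum_j\beta_j\psi_j$. The sets
$t\times s$ with $(t,s)\in\cL^+\cup\cL^-$ have disjoint interiors and cover
the support of $f_1^\delta(x)f_2^\delta(y)$. By \eqref{eq:h2},
$\alpha^T\widetilde G\beta$ is the integral of this product against a kernel
$\hat g$ on their union. This kernel equals $\tilde g$ on the inadmissible
leaves, $g_Z$ on a block with the coupling matrix $S_Z$, and zero at the
remaining points, which belong to $E$. By Lemmas~\ref{le:interpolation}
and~\ref{le:blocks}, $\hat g$ satisfies the same alternative as $\tilde g$
almost everywhere on this union, and the same estimate applies.
\end{proof}

\section{Complexity estimates}
\label{se:complexity}

We count exact arithmetic operations and comparisons. In a fixed dimension,
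the polytopes created by $K$ hyperplanes can be listed \cite{EDORSE86} and
triangulated in $\poly(K)$ operations, and a polynomial of degree $\theta$
can be integrated over a simplex in $\poly(\theta)$ operations. A compactly
supported function that is a polynomial of degree $\theta$ on each of these
polytopes can therefore be integrated exactly in $\poly(K,\theta)$
operations. We refer to this as \emph{exact integration} and use it in
dimensions up to nine.

The only part of our construction that is not yet explicit is the evaluation
of $g$ in the interpolation points. It requires the energies of functions of
the form
\begin{equation}\label{eq:data}
  F(z)=\sum_{j=1}^8\gamma_j\,\varphi((z-x^j)/\delta),\qquad
  |\gamma_j|\le1,\quad x^j\in[-3,3]^3,\quad \delta\in(0,1].
\end{equation}
These functions satisfy $|F|\le8$, $\Lip(F)\le C/\delta$ and $|F|_1\le C$.
The distribution $\Delta F$ is a measure of total variation at most $C$, so
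mollifying $\phi$ shows
\begin{equation}\label{eq:measure}
  \Big|\int\nabla F\cdot\nabla\phi\,dz\Big|\le C\|\phi\|_\infty
  \qquad\text{for all bounded }\phi\in H .
\end{equation}
At this point, the shape of $\Gamma$ enters through one number.

\begin{assumption}[Inradius]\label{as:inradius}
Each of the triangles $\Delta_1,\dots,\Delta_m$ contains a disc of radius
$\rho\in(0,1]$.
\end{assumption}

The next lemma is a quantitative form of the classical barrier argument
behind Wiener's criterion.

\begin{lemma}[Decay]\label{le:decay}
Let Assumption~\ref{as:inradius} hold, let $F$ be given by \eqref{eq:data},
and let $\tau\in(0,1)$. There are $\sigma\in(0,1)$ and $R\ge1$, depending
only on $\rho$, $\delta$ and $\tau$, with
\begin{equation*}
  \log(1/\sigma)\le C\log(2/\rho)\log(2/(\delta\tau)),\qquad R\le C/\tau,
\end{equation*}
such that $|P_\Omega F|\le\tau$ holds almost everywhere on $\Gamma_{2\sigma}$
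and outside of $[-R/2,R/2]^3$.
\end{lemma}
\begin{proof}
Let $q:=P_\Omega F$, $u:=F-q$ and $L:=\Lip(F)$. We use the standard fact that
$\phi\in H$ and $|\phi|\le|q|$ imply $\phi\in H_0(\Omega)$. Truncating $u$ at
$\pm8$ therefore preserves its boundary values, and it does not increase its
energy, so we have $|u|\le8$. For $\|z\|_2>7$, the function $q=-u$ is
harmonic (possibly zero) and belongs to $L^6$. It tends to zero at infinity,
and the maximum principle gives $|q(z)|\le C/\|z\|_2$. This determines $R$.

Let $z_0\in\Delta_i$ and $r\in(0,\rho]$. We denote the ball of radius $r$
around $z_0$ by $B_r$ and the essential supremum of $|u-F(z_0)|$ on $B_r$ by
$\osc(r)$. Let $\widetilde\Delta\subseteq\Delta_i$ be the triangle of
diameter $r/8$ obtained by shrinking $\Delta_i$ towards $z_0$, and let $U(z)$
be the mean value of $r/\|z-\tilde z\|_2$ over $\tilde z\in\widetilde\Delta$.
The function $U\in H$ is continuous and harmonic in $\Omega$, and it
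satisfies $U\le2$ on $\partial B_r$ and $U\ge4$ on $B_{r/8}$.

The triangle $\widetilde\Delta$ fills half of a rectangle with side lengths
$r/8$ and $\ell$, where $\rho r/8\le\ell\le r/8$. The part of the rectangle
within distance $\ell$ of $z$ contributes at most $C\ell$ to the integral of
$1/\|z-\tilde z\|_2$. The same holds for each dyadic ring around $z$ with
radius between $\ell$ and $r$, and for the part beyond distance $r$. Hence
$U\le U_*:=C\log(2/\rho)$ everywhere, and necessarily $U_*\ge4$.

The barrier
\begin{equation*}
  \Psi:=Lr+\osc(r)\big(1-(U-2)/U_*\big)
\end{equation*}
is harmonic in $\Omega$. It satisfies $\Psi\ge Lr\ge|F-F(z_0)|$ on $B_r$ and
$\Psi\ge\osc(r)$ on $\partial B_r$. For both signs, the function
$\phi:=\max\{0,\pm(u-F(z_0))-\Psi\}$ on $B_r$ therefore vanishes on
$\partial B_r$ and is bounded by $|q|$. Its extension by zero belongs to
$H_0(\Omega)$, so it is orthogonal to $u$ and $U$, and this implies
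$|\phi|_1=0$. We have shown $|u-F(z_0)|\le\Psi$ on $B_r$, and thus
\begin{equation*}
  \osc(r/8)\le\vartheta\osc(r)+Lr,\qquad
  \vartheta:=1-2/U_*\in[\tfrac12,1).
\end{equation*}
Starting from $\osc(\rho)\le16$, we obtain
$\osc(8^{-j}\rho)\le(16+3L)\vartheta^j$. Since $z_0\in\Gamma$ was arbitrary,
$|q|\le C\delta^{-1}\vartheta^j$ holds within distance $8^{-j}\rho$ of
$\Gamma$. We choose $j\sim U_*\log(2/(\delta\tau))$ and
$\sigma:=8^{-j}\rho/4$.
\end{proof}

Lemma~\ref{le:taylor} now serves a second purpose: it supplies a small trial
space for a Ritz method.

\begin{theorem}[Computation of energies]\label{th:energy}
Let Assumption~\ref{as:inradius} hold, let $F$ be given by \eqref{eq:data},
and let $\varepsilon'\in(0,1)$. Then $\cE(F,F)$ can be computed up to an
error of $\varepsilon'$ in $\poly(m,\log(2/(\rho\delta\varepsilon')))$
operations.
\end{theorem}
\begin{proof}
The function $q:=P_\Omega F$ minimizes $|F-q|_1$ in $H_0(\Omega)$, the
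minimum is at most $C$, and
\begin{equation*}
  \cE(F,F)=|F-q|_1^2-\|\nabla F\|_{L^2(\R^3\setminus\Omega)}^2 .
\end{equation*}
The last term is obtained by exact integration. Let
$\tau:=c(\varepsilon')^2$. It suffices to construct a subspace of
$H_0(\Omega)$ that contains a function $\tilde q$ with
$|F-\tilde q|_1\le|F-q|_1+C\sqrt\tau$, and to minimize over this subspace.
The parameters $\eta$, $\omega$ and $\theta$ are chosen anew in this proof.

\emph{Step 1: moving away from the boundary.}
We take $\sigma$ and $R$ from Lemma~\ref{le:decay}. The open set
$\Omega':=(\Omega\cap(-R,R)^3)\setminus\Gamma_\sigma$ is polyhedral with
respect to a set $\cA_{\Omega'}$ of at most $Cm$ functions, namely
$\cA_\Omega$ and the functions describing the facets of $[-R,R]^3$ and of the
polytopes $\Delta_i+[-\sigma,\sigma]^3$. The truncation
$q_\tau:=\max\{-\tau,\min\{\tau,q\}\}$ belongs to $H_0(\Omega)$, and
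\eqref{eq:measure} gives
\begin{equation*}
  |q_\tau|_1^2=\int\nabla q\cdot\nabla q_\tau\,dz
  =\int\nabla F\cdot\nabla q_\tau\,dz\le C\tau .
\end{equation*}
By Lemma~\ref{le:decay}, $q-q_\tau$ has compact support in $\Omega'$.
Therefore $q':=P_{\Omega'}F$ satisfies $|F-q'|_1\le|F-q|_1+C\sqrt\tau$.

\emph{Step 2: smoothing.}
Let $\delta':=\min\{\sigma/4,\tau\delta\}$, $\phi:=\varphi_{\delta',0}$ and
$K:=\phi*q'$. For every shift $w\in\R^3$, \eqref{eq:measure} yields
\begin{equation*}
  |F-F(\cdot+w)|_1^2=2\int\nabla F\cdot\nabla(F-F(\cdot+w))\,dz
  \le C\|w\|_2/\delta,
\end{equation*}
so that $|F-\phi*\phi*F|_1\le C\sqrt\tau$. Convolution with $\phi$ does not
increase $|\cdot|_1$, and hence
\begin{equation}\label{eq:smoothed}
  |F-\phi*K|_1\le|F-q'|_1+C\sqrt\tau\le|F-q|_1+C\sqrt\tau .
\end{equation}
The Lipschitz function
$\chi:=1_\Omega\min\{1,2\dist_\infty(\cdot,\Gamma)/\sigma\}$ equals one on
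the support of $\phi*K$.

\emph{Step 3: piecewise polynomials.}
We have $K(y)=\delta^3\sum_j\gamma_jK_2(x^j,y)$, where $K_2$ is the function
of Lemma~\ref{le:taylor} for the set $\Omega'$. We keep the points $x^j$
fixed, regard $y$ as the parameter, and let
\begin{equation*}
  \cB:=\cB\Big(\cA_{\Omega'}\cup\cA_{\delta',y}\cup
      \bigcup_{j=1}^8\cA_{\delta,x^j}\Big),\qquad
  \cP:=\cP(\cB,2R),\qquad \eta:=cm^{-14}.
\end{equation*}
If $y_0$ and $y$ belong to the same cell of $\cP$, \eqref{eq:small} and
Lemma~\ref{le:fields} show that $(0,y-y_0)$ is slow at $(x^j,y_0)$ for every
$j$. By Lemma~\ref{le:taylor}, $K$ differs on each cell by at most
$C(\delta')^{-5/2}2^{-9\theta}$ from a polynomial of total degree at most
$\theta$. Moreover, $K$ is bounded by $C(\delta')^{-5/2}$ and vanishes
outside of $[-2R,2R]^3$. Let $\widetilde K$ be equal to these polynomials on
the cells and to zero elsewhere. By \eqref{eq:slabs},
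\begin{equation*}
  \|K-\widetilde K\|_{L^1}
  \le C(\delta')^{-5/2}\big(R^32^{-9\theta}+m^8\omega R^2\big)
  \le\tau(\delta')^{5/2}
\end{equation*}
holds if $\theta$ and $\log(1/\omega)$ are sufficiently large multiples of
$\log(mR/(\tau\delta'))$. The function
$\tilde q:=\chi\,(\phi*\widetilde K)$ then satisfies
\begin{equation*}
  |\tilde q-\phi*K|_1=|\chi\,(\phi*(\widetilde K-K))|_1
  \le C\big(\sigma^{-1}\|\phi\|_{L^2}+|\phi|_1\big)
     \|K-\widetilde K\|_{L^1}\le C\tau .
\end{equation*}
Together with \eqref{eq:smoothed}, this is the required bound.

\emph{Step 4: the Ritz method.}
The function $\tilde q$ is a linear combination of the functions
\begin{equation*}
  z\mapsto\int_Y y^\nu\,\chi(z)\,\phi(z-y)\,dy,\qquad
  Y\in\cP,\quad|\nu|\le\theta .
\end{equation*}
They belong to $H_0(\Omega)$ and can be written down without knowing $q$. By
\eqref{eq:count} and Lemma~\ref{le:decay}, their number is polynomially
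bounded. Each $\dist_\infty(\cdot,\Delta_i)$ is the maximum of a bounded
number of affine functions, so $\chi$ is piecewise affine with respect to
$Cm^2$ planes. The inner products of our functions with each other and with
$F$ are therefore obtained by exact integration in $\R^9$ and $\R^6$.
Gaussian elimination solves the normal equations, which are consistent even
if the functions are linearly dependent.
\end{proof}

We can now collect the costs of the entire construction.

\begin{theorem}[Total storage and work]\label{th:total}
Let $\Gamma$, $\Omega$ and $\varepsilon$ be as in Theorem~\ref{th:error}, and
let $\lambda=\log_2(m/\varepsilon)$.
\begin{enumerate}
\item The kernel $\tilde g$ has at most $Cm^{132}\lambda^6$ pieces. The cells
  and the matrices $(S_Z)_{Z\in\cP_2}$ require at most $Cm^{140}\lambda^{12}$
  units of storage. They do not depend on the mesh, and the bounds do not
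  depend on the shape of $\Gamma$.
\item Under Assumption~\ref{as:inradius}, these data can be computed in
  $\poly(m,\lambda,\log(2/\rho))$ operations.
\item Under Assumption~\ref{as:mesh}, the matrices $S_Z$ are the only
  non-zero coupling matrices of $\widetilde G$, and no transfer matrices have
  to be stored. Given these data, assembling and storing the leaf and
  nearfield matrices takes $n\poly(m,\lambda,\Cms)$ operations and units of
  storage. The same bound holds for a multiplication of $\widetilde G$ by a
  vector.
\end{enumerate}
\end{theorem}
\begin{proof}
The first statement follows from \eqref{eq:cells}, since a cell is described
by $Cm^8$ linear inequalities and $S_Z$ has $k^2\le C\lambda^6$ entries.

For the second statement, the vectors $e$ in Definition~\ref{de:elimination}
and the simplices of maximal volume are found by trying polynomially many
candidates. There are $\poly(m,\lambda)$ interpolation points
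$(x,y)\in[-3,3]^6$, and for each of them we have
\begin{equation*}
  g(x,y)=\frac{\cE(F_+,F_+)-\cE(F_-,F_-)}{4\delta^6},\qquad
  F_\pm:=\delta^3(\varphi_{\delta,x}\pm\varphi_{\delta,y}).
\end{equation*}
We apply Theorem~\ref{th:energy} with $\varepsilon'=\delta^62^{-9\theta}$, so
that $\log(1/\varepsilon')\le C\lambda$, and expand the Lagrange polynomials
into monomials.

For the third statement, $h\ge\varepsilon$ implies that the tree has at most
$C\lambda$ levels. Each level contains at most $Cn$ boxes, because the
supports have diameter at most $h$. A pair of boxes other than the root
appears in the block tree only if its fathers violate \eqref{eq:admissible},
so every box has at most $C\eta^{-3}$ partners. A leaf box meets the supports
of at most $C\Cms$ of the functions $\psi_i^\delta$. The leaf and nearfield
matrices are therefore made up of $n\poly(m,\lambda,\Cms)$ integrals. The map
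$\pi$ consists of at most $7m$ affine maps on regions bounded by $Cm$ planes,
so $\psi_i^\delta$ is piecewise polynomial with respect to $Cm\Cms$ planes,
and exact integration applies.

To multiply by a vector $\beta$, we compute $V_{s,Y}^T\beta$ for the leaves,
add these vectors towards the root, apply the coupling matrices, pass the
results back to the leaves, apply the leaf matrices, and add $N\beta$. There
are at most $Cn\lambda\eta^{-3}|\cP_1|^2$ blocks. For each of them, a
suitable cell $Z$ is found by at most $|\cP_2|$ intersection tests for
polytopes in $\R^6$, so not even this assignment has to be stored.
\end{proof}

Theorem~\ref{th:energy} also has a consequence that does not involve a mesh.
The \emph{capacity} of $\Gamma$ is $\cE(1,1)$ for
$\Omega=\R^3\setminus\Gamma$.

\begin{corollary}[Capacity in polynomial time]\label{co:capacity}
Given finitely many non-degenerate triangles in $[0,1]^3$ with rational
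vertices and a number $\ell\in\N$, the capacity of their union can be
computed up to an error of $2^{-\ell}$ by a deterministic Turing machine in
time polynomial in $\ell$ and the length of the input.
\end{corollary}
\begin{proof}
The function $F:=\sum_{x\in\{0,1\}^3}\varphi(\cdot-x)$ has the form
\eqref{eq:data} with $\delta=1$ and equals one on $[0,1]^3$. If the input has
$B$ bits, Assumption~\ref{as:inradius} holds with $\rho=2^{-CB}$. We apply
Theorem~\ref{th:energy} and choose $\rho$, $\tau$, $\sigma$, $R$, $\eta$ and
$\omega$ as powers of two. All steps are then rational. The three
eliminations, the thresholds $\omega(1+\eta)^j$, the vertices of polytopes in
a fixed dimension, the integrals over simplices, and the sums of polynomially
many such integrals all produce numbers of polynomial length. Finally, a
rational linear system can be solved in polynomial time
\cite[Section~3.3]{SC86}.
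\end{proof}

\begin{remark}[Spectral norm]
Consider a fixed Lipschitz polyhedron and the piecewise linear nodal basis of
a shape-regular quasi-uniform mesh. Then $h\sim n^{-1/2}$ and
$\|\sum_i\alpha_i\psi_i\|_{\Lip}\lesssim n\|\alpha\|_2$, with constants that
depend on the polyhedron and the regularity of the mesh.
Theorem~\ref{th:error} gives $\|G-\widetilde G\|_2\lesssim\varepsilon n^2$.
Any fixed algebraic accuracy in $n$ is therefore reached with the rank
$k=\mathcal{O}(\log^3n)$ and $\mathcal{O}(k^2\log^6n)$ farfield coefficients.
The corresponding bound for the layer operators in \cite{BOHE22} is
$\mathcal{O}(k^2\log n)$.
\end{remark}

\begin{remark}[Scope]
We approximate the Galerkin matrix of the exact solution operator, which is
not the same as the inverse of a Galerkin matrix. The bounds are useful if a
polyhedron with few faces carries a fine mesh, like the cuboid in
\cite{BOHE22}. They offer nothing for approximations of curved surfaces with
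$m\sim n$. We have not tried to reduce the exponents, we have not analyzed
floating-point errors, and we report no numerical experiments.
\end{remark}

\end{document}
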